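# Superlinear convergence and optimal evaluation rates for smooth nonlinear inequalities with convex maximum in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible systems of smooth inequalities in $n$ unknowns whose pointwise maximum is convex; convex inequalities are a special case. We give a derivative-free predictor-corrector method whose residual converges R-superlinearly from any starting point whenever the functions are $C^\infty$. No nonsingularity, constraint qualification or error bound is assumed. For fixed $n$ and an unrestricted number of inequalities, and counting only evaluations, we determine the best worst-case residual of deterministic algorithms after $k$ evaluations, for large $k$. It is $\exp(-\Theta(k^{2^n/(2^n-1)}))$ for bounded analytic functions and $\exp(-\Theta(r^{1/2^{n-1}}k))$ for functions with $r\ge2$ bounded derivatives. In the analytic case, randomization gains at most a factor $O(\ln k)$ in the exponent. These lower bounds use functions that are not individually convex. For one convex analytic inequality we prove the deterministic lower bound $\exp(-O(k^2\ln k))$.

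**MSC:** 90C25; 90C30; 90C60; 65Y20

**Keywords:** nonlinear inequalities; predictor-corrector algorithm; superlinear convergence; evaluation complexity

## 1 Introduction

We study the system

$$f(x)\le0,\tag{1.1}$$

where $f=(f_1,\dots,f_m)^\top$ and each $f_i$ is a smooth real function of $x\in R^n$. Methods for (1.1) include Newton's method [1], finitely terminating variants [2], smoothing methods [3], and the smoothing and regularization predictor-corrector method of Che [4]. A central aim is an algorithm that converges from any starting point and does so superlinearly. The fast rate is usually derived from regularity at the solution, such as nonsingular generalized Jacobians [4], a local error bound [5, 6], or uniform convexity [7]. For inequalities such hypotheses are delicate: the one in [4] is never satisfied (Proposition 2.1). We therefore ask whether regularity is needed at all, and what the best rate is without it.

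Some global hypothesis is unavoidable. The $P_0$ property used in [4] does not supply one, since every system can be rewritten to have it. We assume instead that

$$\Phi(x)=\max_{1\le i\le m}f_i(x)\tag{1.2}$$

is convex. Cutting-plane methods [8, 9] then reach residual $\varepsilon$ in $O(\ln(1/\varepsilon))$ evaluations in fixed dimension, which is optimal for Lipschitz convex problems [10]. Smoothness need not help: bisection remains optimal for locating a zero of a $C^\infty$ function [11]. See [12] for other error criteria in one variable. For explicitly given polynomials, [13] obtains a $\ln\ln(1/\varepsilon)$ bound with constants depending on the degree, and [14] minimizes convex polynomials over polyhedra in polynomial time. We know of no earlier superlinear result for all $C^\infty$ convex systems, nor of an $o(\ln(1/\varepsilon))$ bound that is uniform over bounded analytic ones in several variables.

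In this paper, we prove the following for feasible systems with convex $\Phi$.

1. One algorithm, using only values of $f$, drives the residual to zero R-superlinearly on every $C^\infty$ system, from any starting point (Theorem 3.2).
2. For bounded analytic systems, with $n$ fixed and $m$ unrestricted, the deterministic evaluation complexity is $\Theta\big((\ln(1/\varepsilon))^{1-2^{-n}}\big)$ (Theorem 4.1). Randomization does not change this exponent (Theorem 4.3).
3. With only $r\ge2$ bounded derivatives, the best deterministic worst-case rate is linear, with factor $\exp(-\Theta(r^{1/2^{n-1}}))$ per evaluation (Theorem 4.2).

The lower bounds in 2 and 3 let $m$ grow with the number of evaluations, and their components $f_i$ are not individually convex. For a single convex analytic inequality, Theorem 4.4 gives a weaker bound, which has the right exponent when $n=1$.

The algorithm combines center-of-gravity cuts [8, 9] with the successive removal of thin directions, an idea familiar from the ellipsoid method [15]. Here a thin direction is removed by interpolating along it. The lower bounds combine the nested boxes and resisting oracles of [10] with vanishing polynomials obtained by dimension counting [16]. These polynomials are merged by a binary counter, as in [17].

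Section 2 fixes the model and collects preliminary results. Section 3 gives the algorithm and its convergence. Section 4 constructs the worst-case examples, and Section 5 concludes.

We use the following notation. $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball, $e_l$ is the $l$-th unit vector, and $t_+=\max\{t,0\}$. The $l$-th derivative in direction $u$ is $\partial_u^l$. We put

$$\kappa=\frac{2^n}{2^n-1}.$$

The letter $C$ denotes positive constants, which may change from line to line. They depend only on $n$ and on the order $p$ in Definition 2.2.

## 2 Minimax reformulation of nonlinear inequalities

System (1.1) is equivalent to $\Phi(x)\le0$, and we call $\Phi(x)_+$ the *residual*. We first explain why we leave the hypotheses of [4]. There $m=n$, the smoothing function simplifies to $\phi(\mu,t)=\mu\ln(1+e^{t/\mu})$, and Newton's method is applied to

$$H(\mu,\varepsilon,x)=\big(\mu,\ \varepsilon,\ \phi(\mu,f(x))+\varepsilon x\big).$$

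Recall that $f$ is a $P_0$-function if for all $x\ne y$ some index satisfies $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$.

**Proposition 2.1** *Let $f:R^n\to R^n$ be $C^1$ and let $f(x^*)\le0$.*

(a) *Some limit of Jacobians of $H$ at $(0,0,x^*)$ is singular.*

(b) *If $f$ is a $P_0$-function, the solution set of (1.1) is unbounded.*

*Moreover, for any map $g$, the map $(u,v)\mapsto(0,g(u))$, with $v$ of the same size as $g(u)$, is a $P_0$-function.*

*Proof* (a) For $\mu>0$ the Jacobians are bounded near $(0,0,x^*)$ and block triangular. Their last block is $Df'(x)+\varepsilon I$, where $D=\operatorname{diag}\big((1+e^{-f_i(x)/\mu})^{-1}\big)$. If $f'(x^*)$ is singular, so is every limit. Otherwise there are points $x\to x^*$ with $f(x)<0$, and letting $\mu\to0$ fast enough gives $D\to0$.

(b) Fix $t>0$. On the simplex $\{u\ge0:\sum u_i=t\}$, consider the closed sets $\{u:f_i(x^*-u)\le f_i(x^*)\}$. Every $u$ lies in one of them for an index with $u_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a common point $u$, and then $f(x^*-u)\le0$.

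For the last claim, choose an index where the $u$-components differ or, if there is none, where the $v$-components differ. The product is zero in both cases. □

**Definition 2.1** A system, with any finite $m$, is *normalized* if $\Phi$ is convex on $2B$ and (1.1) has a solution in $B$. We define two classes of normalized systems.

- $\mathcal A_n$: every $f_i$ is holomorphic with $|f_i|\le1$ on $\{z\in\mathbb C^n:\max_l|z_l|<3\}$.
- $\mathcal C_n^r$: every $f_i$ is $C^r$, with $|\partial_u^lf_i|\le1$ on $2B$ for $0\le l\le r$ and $\|u\|=1$.

**Definition 2.2** Fix an integer $p\ge0$. An *evaluation* at $x\in2B$ returns all derivatives of order at most $p$ of all the $f_i$. For a class $\mathcal F$, put

$$E_k(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\Phi(x_{\rm out})_+ .$$

The infimum is over deterministic algorithms that make at most $k$ adaptively chosen evaluations and return $x_{\rm out}\in2B$. Other computations are not counted.

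All our upper bounds use $p=0$, while the lower bounds hold for each fixed $p$.

**Lemma 2.1** *Let $X\subset R^s$ be a convex body.*

(a) [18] *Each side of a hyperplane through the centroid of $X$ contains at most the fraction $1-1/e$ of its volume.*

(b) *If the width of $X$ exceeds $w$ in every direction, then $\operatorname{vol}X\ge(w/2)^s/s!$.*

*Proof of* (b) Choose $s+1$ points of $X$ successively, each at distance at least $w/2$ from the affine hull of its predecessors. Their simplex has at least the stated volume. □

**Lemma 2.2** [19] *Consider the maximum norm on an interval of half-length $w$.*

(a) *Interpolation at the $d$ Chebyshev nodes has operator norm at most $1+\frac2\pi\ln d\le d$. Its error on $g\in C^d$ is at most $w^d\|g^{(d)}\|_\infty/d!$.*

(b) *(Markov) A polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|_\infty\le d^2\|Q\|_\infty/w$.*

The next lemma shows that a nearly maximal component gives an approximate subgradient of $\Phi$, even if that component is not convex.

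**Lemma 2.3** *Let $\Phi$ be convex on $2B$, and let $|\partial_u^2f_i|\le2M$ there for all unit vectors $u$. If $x\in2B$, $x^*\in B$ and $f_i(x)\ge\Phi(x)-2\eta$, then for $0<\tau\le1$,*

$$\Phi(x)+\nabla f_i(x)^\top(x^*-x)\le\Phi(x^*)+2\eta/\tau+9M\tau .$$

*Proof* Since $\|x^*-x\|\le3$, Taylor's formula and convexity give

$$\Phi(x)-2\eta+\tau\nabla f_i(x)^\top(x^*-x)-9M\tau^2\le f_i\big(x+\tau(x^*-x)\big)\le(1-\tau)\Phi(x)+\tau\Phi(x^*).$$

Rearrange and divide by $\tau$. □

## 3 Algorithm and convergence

The algorithm maintains a convex body $X$ and orthonormal directions $u_1,\dots,u_j$ in which $X$ is thin. The predictor minimizes an interpolation model along these directions. The corrector cuts $X$ in the remaining directions only.

**Algorithm 3.1**

*Step 0.* Take integers $q\ge1$ and $K\ge\max\{q^{2^n-1},4n\}$. Put

$$d_l=q^{2^{l-1}},\qquad w_l=e^{-qK/d_l}\quad(1\le l\le n),\qquad\tau=e^{-qK/2}.\tag{3.1}$$

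Set $X=B$ and $j=0$.

*Step 1.* Let $V=\{u_1,\dots,u_j\}^\perp$. If $j<n$ and $X$ has width at most $w_{j+1}$ along some unit vector $u\in V$, set $u_{j+1}=u$, increase $j$ by one, and repeat Step 1.

*Step 2. Predictor step.* Choose $z\in X$ whose projection onto $V$ is the centroid of the projection of $X$. If $j=n$, any $z\in X$ will do. Put

$$Y=\Big\{\sum_{l\le j}t_lu_l:|t_l|\le w_l\Big\}.$$

Interpolate the functions

$$y\mapsto f_i(z+y),\qquad y\mapsto\big(f_i(z+y+\tau e_l)-f_i(z+y)\big)/\tau\quad(1\le l\le n)$$

on the $d_1\times\dots\times d_j$ Chebyshev grid of $Y$, which is the single point $0$ if $j=0$. Call the interpolants $\tilde f_i(y)\in R$ and $\tilde g_i(y)\in R^n$. Let $\hat y$ minimize $\tilde\Phi=\max_i\tilde f_i$ over $Y$, and evaluate $f(z+\hat y)$.

*Step 3. Corrector step.* Define

$$\Psi(x)=\max\big\{\tilde f_i(y)+\tilde g_i(y)^\top(x-z-y):\ y\in Y,\ \tilde f_i(y)=\tilde\Phi(y)\big\},$$

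$$\Gamma(v)=\min_{y\in Y}\Psi(z+y+v)\qquad(v\in V).$$

Choose a subgradient $\gamma\in V$ of $\Gamma$ at $0$. If $\gamma=0$, stop and return the evaluated point with the least value of $\Phi$.

*Step 4.* Replace $X$ by $X\cap\{x:\gamma^\top(x-z)\le0\}$ and go to Step 1.

**Remark 3.1** The functions $\Psi$ and $\Gamma$ are finite and convex, so $\gamma$ exists, and finding it needs no evaluations. If $j=n$, then $\gamma=0$. Also, $qK/d_n\ge2n$: this is clear for $q=1$, and otherwise $qK/d_n\ge q^{2^{n-1}}\ge2n$. Hence $\sqrt n\max_lw_l+\tau<1$, and all evaluations lie in $2B$.

**Lemma 3.1** *Algorithm 3.1 stops after at most $CK$ evaluations.*

*Proof* Fix $j<n$. Whenever Step 2 is reached with this $j$, the projection of $X$ onto $V$ has all widths greater than $w_{j+1}$. Its volume is at most $2^{n-j}$, and Step 4 cuts it through its centroid. By Lemma 2.1, this happens at most $CqK/d_{j+1}$ times. Each pass uses at most

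$$(n+2)\,d_1\cdots d_j=(n+2)\,d_{j+1}/q$$

evaluations, so this value of $j$ costs at most $CK$. There is at most one pass with $j=n$, and it costs at most $(n+2)q^{2^n-1}\le(n+2)K$. □

**Theorem 3.1** *Let $\Phi$ be convex on $2B$ and put $\bar d=\max\{2,d_n\}$. Suppose every $f_i$ is $C^{\bar d}$, with $|\partial_u^lf_i|\le M\,l!$ on $2B$ for $1\le l\le\bar d$ and $\|u\|=1$. Then Algorithm 3.1 returns a point with*

$$\Phi(x_{\rm out})\le\min_B\Phi+CKMe^{-qK/2}.\tag{3.2}$$

*Proof* Let $x^*$ minimize $\Phi$ on $B$. Consider any pass, and let $I_l$ denote interpolation along $u_l$. We have $w_l^{d_l}=\tau^2$ and

$$\mathrm{Id}-I_1\cdots I_j=\sum_{l\le j}I_1\cdots I_{l-1}(\mathrm{Id}-I_l).$$

By Lemma 2.2(a), the error in interpolating $f_i$ on $z+Y$ or on $z+\tau e_l+Y$ is at most $\eta=nKM\tau^2$. Therefore, on $Y$,

$$|\tilde f_i(y)-f_i(z+y)|\le\eta,\qquad\|\tilde g_i(y)-\nabla f_i(z+y)\|\le\sqrt n\,(2\eta/\tau+M\tau).$$

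If $\tilde f_i(y)=\tilde\Phi(y)$, then $f_i(z+y)\ge\Phi(z+y)-2\eta$. Lemma 2.3 now gives

$$\Psi(x^*)\le\Phi(x^*)+CKM\tau.\tag{3.3}$$

On the other hand, $\Psi(z+y)\ge\tilde\Phi(y)$ on $Y$, so

$$\Gamma(0)\ge\tilde\Phi(\hat y)\ge\Phi(z+\hat y)-\eta.\tag{3.4}$$

Take the last pass that begins with $x^*\in X$. In this pass either $\gamma=0$ or $x^*$ is cut off, so $\gamma^\top(x^*-z)\ge0$. Both $x^*$ and $z$ belong to $X$, whose width along $u_l$ is at most $w_l$. Thus $x^*-z=y^*+v^*$ with $y^*\in Y$ and $v^*\in V$. Since $\gamma\in V$, we have $\gamma^\top v^*\ge0$, and hence

$$\Gamma(0)\le\Gamma(v^*)\le\Psi(x^*).$$

Together with (3.3) and (3.4), this proves (3.2). □

Thus $q$ multiplies the number of correct digits without increasing the bound on the number of evaluations. We next remove the need to know a radius or a suitable $q$.

**Algorithm 3.2**

*Step 0.* Choose any $x^0\in R^n$ and set $s=1$.

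*Step 1.* For all integers $R\ge1$ and $a\ge0$, put

$$K=\Big\lfloor\frac{2^s}{(a+1)^2R^2}\Big\rfloor,\qquad q=\begin{cases}2^a,&a\ge1,\\ \lfloor K^{1/(2^n-1)}\rfloor,&a=0.\end{cases}$$

For each of the finitely many pairs with $K\ge\max\{q^{2^n-1},4n\}$, apply Algorithm 3.1 to $x\mapsto f(x^0+Rx)$.

*Step 2.* Stop if a solution of (1.1) has been evaluated. Otherwise increase $s$ by one and go to Step 1.

Let $x^k$ be the point with least $\Phi$ among the first $k$ evaluated. After termination, the sequence is kept constant.

**Theorem 3.2** *Suppose that all $f_i$ are $C^\infty$ on $R^n$, that $\Phi$ is convex, and that (1.1) has a solution. Then Algorithm 3.2 has the following properties.*

(a) *The residual converges R-superlinearly, that is, $(\Phi(x^k)_+)^{1/k}\to0$.*

(b) *If all $f_i$ are real analytic, then $\Phi(x^k)_+\le\exp(-\beta k^\kappa)$ for some $\beta>0$ and all large $k$.*

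(c) *If $f(x)<0$ for some $x$, the algorithm terminates with an exact solution.*

*Proof* By Lemma 3.1, the first $s$ rounds cost at most $C2^s$ evaluations. So for large $k$, unless the algorithm has stopped, a round with $2^s\ge k/C$ has been completed. Fix $R$ such that $x^0+RB$ contains a solution.

(a) Fix $a\ge1$. The constant $M$ in Theorem 3.1 is finite and does not depend on $s$. Hence

$$\limsup_{k\to\infty}\frac1k\ln\Phi(x^k)_+\le-\frac{2^a}{C(a+1)^2R^2}.$$

Let $a\to\infty$.

(b) Take $a=0$. Analyticity on a compact ball gives $M\le M_0^{\bar d}$ with $M_0$ independent of $s$. Since $d_n^2=q^{2^n}\le qK$, the error term in (3.2) is at most $e^{-qK/4}$ for large $s$. Finally, $qK\ge K^\kappa/2$.

(c) Choose $R$ so that $\Phi$ is negative somewhere in $x^0+RB$, and apply (3.2) with $a=1$. □

**Remark 3.2** If the solution set $S$ is bounded, then so are the level sets of $\Phi$, and $\operatorname{dist}(x^k,S)\to0$. In the analytic case, on each compact set this distance is at most a multiple of a positive power of the residual [20]. Then (b) also holds for the distance.

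## 4 Worst-case examples

We now show that the rates given by Theorem 3.1 cannot be improved. Throughout, $b$ is the least even integer greater than $p$. The output of an algorithm is treated as one more query.

A *frame* $F=(c,w)$ consists of a center $c\in R^n$ and positive widths $w_1,\dots,w_n$. Put

$$\rho_F(x)=\sum_i\frac{(x_i-c_i)^2}{w_i^2},\qquad P(F)=\{z\in\mathbb C^n:|z_i-c_i|\le100w_i\ \text{ for all }i\}.$$

For $F'=(c',w')$, write $F'\preceq F$ if $|c_i'-c_i|\le(w_i-w_i')/(2n)$ for all $i$. This relation is transitive, and it implies $P(F')\subset P(F)$ and $\rho_F(c')\le1/4$. If in addition each $w_i'$ equals $w_i$ or $w_i/2$, we call $(F,F')$ a *link*.

A *move* from $F$ to $F'$ treats each coordinate $i$ in one of two ways. Either $c_i$ and $w_i$ are unchanged, or $|c_i'-c_i|\le w_i/(4n)$ and $w_i/w_i'\in\{2,4,8,\dots\}$. A move splits into $\max_i\log_2(w_i/w_i')$ consecutive links. The first link changes the center, and each link halves all widths that have not yet reached their targets.

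**Lemma 4.1** *For a link $(G,G')$ with $G=(c,w)$, use the coordinates $\xi_i=(x_i-c_i)/w_i$ and put*

$$\psi=(1-10^{-4}\|\xi\|^2)(\rho_{G'}-1).$$

*Then $\psi\le201^2$ on $R^n$, and $\psi<0$ for $\|\xi\|>100$. For $\|\xi\|\le2$ and unit directions $u$ in these coordinates,*

$$|\psi|\le24,\qquad|\partial_u\psi|\le21,\qquad\partial_u^2\psi\ge1.9,\qquad|\psi-(\rho_{G'}-1)|\le0.01 .$$

*Proof* We have $\rho_{G'}=\|\Lambda(\xi-\xi^0)\|^2$, where $\|\xi^0\|\le1/2$ and $\Lambda$ is diagonal with entries $1$ or $2$. Hence $\|\xi\|-\frac12\le\sqrt{\rho_{G'}}\le2\|\xi\|+1$, which gives the first two claims. For $\|\xi\|\le2$ we get $|\rho_{G'}-1|\le24$, $|\partial_u\rho_{G'}|\le20$ and $\partial_u^2\rho_{G'}\ge2$. The product rule gives the rest. □

**Lemma 4.2** *Let $G_0,\dots,G_N$ be a chain of links, write $\rho_l=\rho_{G_l}$, and put $g_0=\rho_0-1$. Suppose $g_1,\dots,g_N$ are $C^2$ functions such that*

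(i) *$g_l\le10^5$ on $R^n$;*

(ii) *where $\rho_{l-1}\le4$, the Hessian of $g_l$ is positive definite and $|g_l-(\rho_l-1)|\le1/2$.*

*Then $\Phi_0=\max_l10^{-5l}g_l$ is convex, is negative at the center of $G_N$, and is at least $-\frac32 10^{-5N}$ everywhere. If $\rho_l(x)>4$ for some $l$, then $\Phi_0(x)\ge2\cdot10^{-5l}$.*

*Proof* Suppose $\rho_l(x)>4$, and let $j\le l$ be the first index with $\rho_j(x)>4$. By (ii), or by definition if $j=0$, we have $g_j(x)\ge2$. This proves the last claim. If there is no such $l$, then $g_N(x)\ge-3/2$, which gives the lower bound. At the center of $G_N$, all $\rho_l$ are at most $1/4$, so all $g_l$ are at most $-1/4$.

Now suppose that an index $l\ge1$ attains the maximum at $x$. If $\rho_{l-1}(x)>4$, then $\Phi_0(x)\ge2\cdot10^5\cdot10^{-5l}$, contradicting (i). So every function attaining the maximum at $x$ has a positive definite Hessian there. Hence $\Phi_0$ is locally a maximum of convex functions, and is therefore convex. □

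To hide the later $g_l$, we need polynomials of low degree that vanish at all past queries and are nearly constant on the current frame. Fix an integer $a\ge1$ and put

$$q=2^a,\qquad d_i=q^{2^{i-1}},\qquad h_i=(2^i-1)a,\qquad T=2^{h_n}.$$

Then $d_i=2^{h_i-h_{i-1}}=q2^{h_{i-1}}$, $d_1\cdots d_n=T$, and $qT=d_n^2=T^\kappa$.

**Lemma 4.3** *Let $F_0$ be a frame, and let points $x^1,\dots,x^{T-1}\in R^n$ be presented one at a time. After seeing $x^t$, one can choose a move $F_{t-1}\to F_t$ and a real polynomial $A_t$, with $A_0=1$, such that:*

(a) *$A_t$ vanishes at $x^1,\dots,x^t$;*

(b) *$|A_t^b-1|\le0.01$ on $P(F_t)$;*

(c) *$A_t$ has degree at most $Cd_i$ in $x_i$;*

(d) *the widths do not depend on the points, the $i$-th width decreases in total by a factor of at most $\exp(CqT/d_i)$, and the moves contain at most $CT$ links.*

*Proof* For an integer $h$ with $h_{j-1}\le h<h_j$, let $\nu=(1+\min\{h-h_{j-1},h_j-h\})^2$ and define

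$$\delta_i(h)=\begin{cases}\lfloor d_i/\nu\rfloor,&i<j,\\2^{h-h_{j-1}}\nu^{j-1},&i=j,\\0,&i>j,\end{cases}\qquad\sigma_i(h)=(1+h-h_{i-1})_+ .$$

Then $\delta_i(h)=0$ whenever $\sigma_i(h)=0$, and always $\delta_i(h)\le8^{n\sigma_i(h)}$. Moreover,

$$\prod_i(\delta_i(h)+1)>2^h,\qquad D_i:=\sum_{0\le h<h_n}\delta_i(h)\le Cd_i.\tag{4.1}$$

For the second inequality, the range $h_{i-1}\le h<h_i$ contributes at most $d_i\sum_{l\ge1}2^{-l}(1+l)^{2n}$. Each later range contributes at most $2d_i\sum_{l\ge1}l^{-2}$.

Let $h(t)$, the *level* of $t$, be the exponent of the largest power of $2$ dividing $t$. Then

$$\sum_{1\le t<T}\sigma_i(h(t))\le T\sum_h2^{-h}\sigma_i(h)\le4T2^{-h_{i-1}}=4qT/d_i.\tag{4.2}$$

At time $t$, write $h=h(t)$ and $F_{t-1}=(c,w)$. By (4.1), there is a nonzero real polynomial $Q_t$, of degree at most $\delta_i(h)$ in $x_i$, that vanishes at the latest $2^h$ points. Call a coordinate $i$ *active* if $\sigma_i(h)>0$. The polynomial $Q_t$ depends only on active coordinates.

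Let $c'$ maximize $|Q_t|$ on the box given by $|x_i-c_i|\le w_i/(4n)$ for active $i$ and $x_i=c_i$ otherwise. Normalize so that $Q_t(c')=1$. Set $F_t=(c',w')$ with $w_i'=2^{-L\sigma_i(h)}w_i$, where $L$ is a large integer depending only on $n$ and $b$.

Markov's inequality gives $|\partial^\alpha Q_t(c')|\le\prod_i(4n\delta_i(h)^2/w_i)^{\alpha_i}$. Summing the Taylor series, we obtain on $P(F_t)$

$$|Q_t-1|\le\exp\Big(400n\sum_i\delta_i(h)^22^{-L\sigma_i(h)}\Big)-1\le\frac1{200nb}\sum_{i\ \rm active}2^{-\sigma_i(h)},\tag{4.3}$$

provided $L$ is large enough.

Define $A_t=Q_tA_{t-2^{h(t)}}$. Then (a) follows by induction. The factors of $A_t$ correspond to the nonzero binary digits of $t$, so their levels are distinct. Hence (c) follows from (4.1). The sets $P(F_t)$ are nested, so (4.3) holds on $P(F_t)$ for every factor of $A_t$. The right-hand sides add up to at most $1/(200b)$, which gives $|A_t^b-1|\le e^{1/200}-1$ and proves (b). Finally, (d) follows from (4.2), since the $t$-th move has $L\sigma_1(h(t))$ links and $d_1=q$. □

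**Theorem 4.1** *For fixed $n$ and $p$ and all sufficiently large $k$,*

$$\exp(-Ck^\kappa)\le E_k(\mathcal A_n)\le\exp(-k^\kappa/C).$$

*Thus $\Theta\big((\ln(1/\varepsilon))^{1-2^{-n}}\big)$ evaluations are necessary and sufficient for a deterministic algorithm to reach residual $\varepsilon$ on $\mathcal A_n$. The lower bound holds for systems of $O(k)$ polynomial inequalities.*

*Proof* For the upper bound, Cauchy's estimate allows $M=1$ in Theorem 3.1. Take $K=\lfloor k/C\rfloor$ and $q=\lfloor K^{1/(2^n-1)}\rfloor$.

For the lower bound, take the least $a$ with $T\ge k+2$, so that $T\le Ck$. Start from $F_0=(0,(1,\dots,1))$ and apply Lemma 4.3 to the queries, padded to length $T-1$. The moves form a chain $G_0,\dots,G_N$, where $N\le CT$ is known in advance. If the $l$-th link belongs to the $t$-th move, put

$$g_l=A_{t-1}^b\psi_l,\tag{4.4}$$

with $\psi_l$ from Lemma 4.1. The system is $f_l=\lambda10^{-5l}g_l$ for $0\le l\le N$, with $\lambda>0$ fixed below.

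*Consistency.* On receiving $x^t$, we make the $t$-th move. We return the true derivatives of the functions constructed so far, and zero for all the others. Every later function has a factor $A_s^b$ with $s\ge t$, and so vanishes at $x^t$ to order $b>p$. All answers are therefore correct for the final system.

*Convexity.* Use the coordinates of $G_{l-1}$. The factor $U=A_{t-1}^b$ is nonnegative on $R^n$ and satisfies $|U-1|\le0.01$ on $P(G_{l-1})$. Lemma 4.1 then gives condition (i) of Lemma 4.2. For $\|\xi\|\le2$, Cauchy's estimate gives $|\partial_uU|,|\partial_u^2U|\le10^{-3}$. Hence

$$\partial_u^2g_l\ge0.99\cdot1.9-0.042-0.024>0,\qquad|g_l-(\rho_l-1)|\le0.25,$$

which is (ii). So $\Phi$ is convex, and the final center, which lies in $B$, is a solution.

*Residual.* Since $A_t(x^t)=0$, the point $x^t$ lies outside $P(F_t)$. Lemma 4.2 gives $\Phi(x^t)\ge\lambda10^{-5N}$ for every $t$.

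*Size.* Write $G_{l-1}=(c,w)$. The polynomial $g_l$ has degree at most $Cd_i$ in $x_i$, and it is bounded by $C$ on the polydisc $|z_i-c_i|\le w_i$. By the maximum principle in each variable and Lemma 4.3(d), for $\max_i|z_i|\le3$ we have

$$|g_l(z)|\le C\prod_i(4/w_i)^{Cd_i}\le\exp(CqT).\tag{4.5}$$

So we may fix $\lambda=\exp(-CqT)$ in advance and obtain a system in $\mathcal A_n$. Every query has residual at least $\exp(-CqT)\ge\exp(-Ck^\kappa)$. □

**Theorem 4.2** *Let $r\ge\max\{2,p\}$. For all $k\ge k_0(n,p,r)$,*

$$\exp\big(-Cr^{1/2^{n-1}}k\big)\le E_k(\mathcal C_n^r)\le\exp\big(-r^{1/2^{n-1}}k/C\big),$$

*where $C$ does not depend on $r$.*

*Proof* For the upper bound, apply Theorem 3.1 with $q=\lfloor r^{1/2^{n-1}}\rfloor$, $K=\lfloor k/C\rfloor$ and $M=1$.

For the lower bound, take the least $a\ge1$ with $d_n\ge r$, so that $q\le2r^{1/2^{n-1}}$. We repeat the preceding construction in $\ell=\lceil(k+1)/(T-1)\rceil$ epochs of $T-1$ queries, continuing the same chain.

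At the end of an epoch, let $(c,w)$ be the current frame. We make one extra move, in the last coordinate only. Choose $c_n'$ with $|c_n'-c_n|\le w_n/(4n)$, at distance at least $w_n/(4nT)$ from the last coordinate of each query of that epoch. This is possible because $T-1$ intervals of length $w_n/(2nT)$ cannot cover one of length $w_n/(2n)$. Let $w_n/w_n'$ be the least power of $2$ exceeding $800nT$. The links of this move use $A_{T-1}$ in (4.4).

Fix a smooth function $\chi:R\to[0,1]$ that equals $1$ on $[-100,100]$ and vanishes outside $[-200,200]$. In the next epoch, restart Lemma 4.3 from the new frame. Multiply every function (4.4) of that epoch, including those of its extra move, by $\chi((x_n-c_n')/w_n')$.

The intervals $[c_n'-200w_n',c_n'+200w_n']$ are nested, so this factor vanishes near all queries of earlier epochs. The answers therefore remain consistent. Conditions (i) and (ii) of Lemma 4.2 are unaffected.

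Since $qT/d_n=d_n$ and $\ln T\le2\ln d_n$, the extra moves change Lemma 4.3(d) only by constants. Thus $\ln(1/w_i)\le C\ell qT/d_i$ throughout, and $N\le C\ell T$. As in (4.5), the polynomial factors are bounded by $\exp(C\ell qT)$. By Cauchy's estimate, so are their derivatives of order at most $r$ on $2B$, up to a factor depending on $r$. Up to such a factor, the derivatives of the cutoffs are at most $w_n^{-r}\le\exp(C\ell qT)$, because $r\le d_n$.

We may therefore take $\lambda=\lambda_0\exp(-C\ell qT)$, with $\lambda_0>0$ independent of $k$. For $k\ge T$ we have $\ell T\le Ck$, and the result follows for large $k$. □

The systems above depend on the queries. For randomized algorithms, we include a function for every possible link and use noise to conceal which links are in force.

**Theorem 4.3** *Fix $n$ and $p$, and let $k$ be sufficiently large. For every randomized algorithm making at most $k$ evaluations, there is a system in $\mathcal A_n$ on which its residual is at least $\exp(-Ck^\kappa\ln k)$ with probability at least $1/2$. The system has at most $\exp(Ck\ln k)$ inequalities.*

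*Proof* Take $T$ and $F_0$ as in Theorem 4.1, keep the notation from the proof of Lemma 4.3, and put $J=T^5$.

*The random system.* In the $t$-th move, for each active $i$, choose $c_i'$ independently and uniformly from the points $c_i+jw_i/(4nJ)$, $1\le j\le J$, and put $w_i'=w_i/J^3$. The possible sequences of moves form a tree, in which we have chosen a random path. Split all moves of the tree into links. Every path has $N\le CT\ln T$ links, and the tree has at most $\exp(CT\ln T)$.

Let $I=\{\alpha:0\le\alpha_i\le bD_i+4\}$, so that $|I|\le CT$, and put $\eta=1/(100|I|)$. For each link of the tree, in the coordinates of Lemma 4.1, define

$$g=\omega(\psi+2)-2+Z,\qquad Z=\sum_{\alpha\in I}\Big[\zeta_\alpha(\xi/4)^\alpha-\eta\big(1+(\xi/4)^{2\alpha}\big)\Big].$$

Here $\omega=1$ on the random path and $\omega=0$ elsewhere. All coefficients $\zeta_\alpha$, over all links, are independent centered Gaussians with standard deviation $\eta/T$. The system consists of $\lambda g_0$ and, for every link at depth $l$, the function $\lambda10^{-5l}g$.

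With probability at least $1-\exp(CT\ln T-T^2/2)$, all $|\zeta_\alpha|$ are at most $\eta$. Then $Z\le0$ on $R^n$, and $|Z|\le0.03$ on the polydisc $|\xi_i|\le4$. By Cauchy's estimate and Lemma 4.1, the functions on the path satisfy the hypotheses of Lemma 4.2. The other functions satisfy $g\le-2$, so by the lower bound in that lemma they do not affect the maximum. By (4.2), $\ln(1/w_i)\le CqT\ln T/d_i$. As in (4.5), the choice $\lambda=\exp(-CqT\ln T)$ puts the system in $\mathcal A_n$.

*Good moves.* Fix the random bits of the algorithm. Choose $Q_t$ as in Lemma 4.3, as a measurable function of the first $t$ queries. Call move $t$ *good* if $Q_t(c')\ne0$ and $|Q_t/Q_t(c')-1|\le1/J$ on $P(F_t)$. We claim that, for a fixed polynomial $Q_t$, the move is good with probability at least $1-CT^2/J$.

Consider a derivative $Q=\partial^\alpha Q_t$ that is not identically zero. By the Schwartz–Zippel lemma, $Q(c')=0$ with probability at most $\deg Q/J\le CT/J$. On a line in an active direction $i$ on which $Q$ is not identically zero, each complex root is at distance less than $w_i/(8nJ)$ from at most one grid point. Away from these grid points, the logarithmic derivative gives

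$$|\partial_iQ(c')|\le8nJD_i\,|Q(c')|/w_i .$$

There are at most $CT$ derivatives to consider, so all these bounds hold with probability at least $1-CT^2/J$. Taylor's formula then gives $|Q_t/Q_t(c')-1|\le\exp(CT/J^2)-1\le1/J$ on $P(F_t)$, as claimed.

Let $\mathcal G_t$ be the event that the first $t$ moves are good. Let $\mathbb P_t$ be the law obtained by setting $\omega=1$ only on the first $t$ moves of the path. Under $\mathbb P_{t-1}$, the system and the queries do not depend on the random choices in move $t$. Hence

$$\mathbb P_{t-1}(\mathcal G_t)\ge\mathbb P_{t-1}(\mathcal G_{t-1})-CT^2/J.\tag{4.6}$$

*Switching on one move.* Condition on the path, and scale the vector of all $\zeta_\alpha$ to be standard Gaussian. Up to known terms, the answers are adaptive linear measurements of this vector. Passing from $\mathbb P_{t-1}$ to $\mathbb P_t$ shifts its mean by a fixed vector $\Delta$, formed from the coefficients of $\psi+2$ for the links of move $t$.

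On $\mathcal G_{t-1}$, form $A_{t-1}$ from the normalized polynomials $Q_s$ as before. The polynomial $(1-A_{t-1}^b)(\psi+2)$ has its exponents in $I$. It has the same derivatives of order at most $p$ as $\psi+2$ at $x^1,\dots,x^{t-1}$. It is bounded by $C\ln T/J$ on $|\xi_i|\le4$, and by Parseval's identity so is the Euclidean norm of its coefficients in the basis $(\xi/4)^\alpha$. A move has at most $C\ln T$ links, and $T/\eta\le CT^2$. So on $\mathcal G_{t-1}$, the projection of $\Delta$ onto the span of the measurements in the first $t-1$ queries has norm at most $\beta=CT^3/J$.

Stop the algorithm just before any query that would make this projection longer than $\beta$, and orthonormalize the measurements successively. Given the past, the $j$-th new measurement is $N(0,1)$ under one law and $N(\mu_j,1)$ under the other, where $\sum\mu_j^2\le\beta^2$. By the chain rule, the relative entropy between the stopped transcripts is at most $\beta^2/2$. By Pinsker's inequality, their total variation distance is at most $\beta/2$.

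The event $\mathcal G_t$ is determined by the path and the first $t-1$ answers, and on it none of these queries is stopped. Therefore $\mathbb P_t(\mathcal G_t)\ge\mathbb P_{t-1}(\mathcal G_t)-\beta/2$. Combining this with (4.6) and summing over $t$ gives

$$\mathbb P_{T-1}(\mathcal G_{T-1})\ge1-CT^4/J=1-C/T .$$

Now $\mathbb P_{T-1}$ is the actual law, and on $\mathcal G_{T-1}$ each query $x^t$ lies outside $P(F_t)$. So with probability at least $1/2$, the system belongs to $\mathcal A_n$ and every query has residual at least $\lambda10^{-5N}\ge\exp(-Ck^\kappa\ln k)$. Averaging over the random bits and applying Fubini's theorem yields one system with the stated property. □

Our last example consists of a single convex inequality.

**Theorem 4.4** *Let $k\ge2$. For every deterministic algorithm making at most $k$ evaluations, there is a system in $\mathcal A_n$, consisting of one convex polynomial inequality, on which its residual is at least $\exp(-Ck^2\ln k)$.*

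*Proof* It suffices to use one variable. Put $T=k+1$, $D=2bT$ and $\theta=\theta_0T^{-3}$, with $\theta_0>0$ small in terms of $b$. Define $W_0=1$ and $W_i=\theta^{2\lceil i/b\rceil}W_{i-1}$. Let $\bar v_i=1$ if $b$ divides $i$, and $\bar v_i=0$ otherwise.

After $t$ queries we hold a center $c_t$ and a polynomial consistent with all answers, of the form

$$P_t(x)=\sum_{i=0}^{bt}v_iW_i(x-c_t)^{D-i},\qquad\sum_{i=0}^{bt}|v_i-\bar v_i|\le\frac t{10T}.\tag{4.7}$$

Initially $c_0=0$ and $P_0=x^D$. On receiving the query $x^{t+1}$, choose $c_{t+1}=c_t\pm\theta^{2t+1}$ at distance at least $\theta^{2t+1}$ from it. These choices ensure that $|x^l-c_s|\ge\theta^{2l-1}/2$ whenever $s\ge l$.

Put $z=1/(x-c_{t+1})$. Then $P_t=(x-c_{t+1})^DV(z)$, where

$$V=\sum_{i\le bt}v_iW_iz^i(1\pm\theta^{2t+1}z)^{D-i}.$$

Let $V_0=\sum_{i\le bt}v_iW_iz^i+W_{b(t+1)}z^{b(t+1)}$. We measure a polynomial $\sum a_iz^i$ by the norm $\sum|a_i|/\tilde W_i$, where $\tilde W_i=W_i$ for $i\le bt$ and $\tilde W_i=\theta^{2t}\tilde W_{i-1}$ for $i>bt$. The ratios $\tilde W_i/\tilde W_{i-1}$ are nonincreasing and at least $\theta^{2t}$. Hence $V-V_0$ has norm at most

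$$(T+2)\big((1+\theta)^D-1\big)+\theta^{2b}\le1/(10T).$$

Let $\Pi=\prod_{l\le t}(z-z_l)^b$, where $z_l=1/(x^l-c_{t+1})$. List its roots in order, with multiplicity. The $j$-th root has modulus at most $2\theta\tilde W_{j-1}/\tilde W_j$. So for $i>bt$, a product of $s$ of them has modulus at most $(2\theta)^s\tilde W_{i-s}/\tilde W_i$. Replacing $z^i$ by $z^i-z^{i-bt}\Pi$ therefore multiplies the norm of that term by at most $(1+2\theta)^{bt}-1\le1$.

Repeated replacement reduces $V-V_0$ modulo $\Pi$ to a polynomial $V_1$ of degree at most $bt$ and norm at most $1/(10T)$. Put $P_{t+1}=(x-c_{t+1})^D(V_0+V_1)$. It satisfies (4.7) and agrees with $P_t$ to order $p$ at the earlier queries. We use it to answer $x^{t+1}$.

Finally, write $c=c_T$ and let $S(x)=\max_{0\le i\le bT}W_i|x-c|^{D-i-2}$. The terms form a geometric progression between consecutive multiples of $b$, so the maximum is attained at such a multiple. Since $D^2/8\le(D-i)(D-i-1)\le D^2$, (4.7) gives

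$$P_T''\ge D^2S\Big(\frac18-\frac1{10}\Big)\ge0,\qquad P_T\ge0.9\,(x-c)^2S\ge0.9\,|x-c|^D.$$

Thus $P_T$ is convex, $P_T(c)=0$, and $P_T(x^l)\ge\exp(-CT^2\ln T)$ for every $l$. Dividing all polynomials and answers by $(T+2)4^D$ puts the inequality in $\mathcal A_n$. □

## 5 Conclusion

For feasible inequalities with convex maximum, infinite differentiability alone gives global R-superlinear convergence of the residual. In fixed dimension, with the number of inequalities unrestricted, Algorithm 3.1 attains the optimal deterministic worst-case rate for bounded analytic and $C^r$ data, up to constants in the exponent.

The results count evaluations only, and we make no claim about running time in practice. The lower bounds are worst-case statements and do not exclude faster asymptotic convergence on an individual system. We have not determined the rate for $n\ge2$ when each $f_i$ is convex or when $m$ is fixed. For analytic data in these cases, Theorems 4.1 and 4.4 place the exponent of $k$ between $2^n/(2^n-1)$ and $2$.

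## References

1. Daniel, JW: Newton's method for nonlinear inequalities. Numer. Math. **21**, 381-387 (1973)
2. Mayne, DQ, Polak, E, Heunis, AJ: Solving nonlinear inequalities in a finite number of iterations. J. Optim. Theory Appl. **33**, 207-221 (1981)
3. Huang, ZH, Zhang, Y, Wu, W: A smoothing-type algorithm for solving system of inequalities. J. Comput. Appl. Math. **220**, 355-363 (2008)
4. Che, H: A smoothing and regularization predictor-corrector method for nonlinear inequalities. J. Inequal. Appl. (2012)
5. Yamashita, N, Fukushima, M: On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. **15**, 239-249 (2001)
6. Yin, HX, Huang, ZH, Qi, L: The convergence of a Levenberg-Marquardt method for nonlinear inequalities. Numer. Funct. Anal. Optim. **29**, 687-716 (2008)
7. Doikov, N, Nesterov, Y: Local convergence of tensor methods. Math. Program. **193**, 315-336 (2022)
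8. Levin, AY: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286-290 (1965)
9. Newman, DJ: Location of the maximum on unimodal surfaces. J. ACM **12**, 395-398 (1965)
10. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
11. Sikorski, K: Bisection is optimal. Numer. Math. **40**, 111-117 (1982)
12. Novak, E, Ritter, K: Some complexity results for zero finding for univariate functions. J. Complex. **9**, 15-40 (1993)
13. Renegar, J: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. **21**, 1008-1025 (1992)
14. Slot, L, Steurer, D, Wiedmer, M: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
15. Grötschel, M, Lovász, L, Schrijver, A: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
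16. Guth, L: Polynomial Methods in Combinatorics. Am. Math. Soc., Providence (2016)
17. Bentley, JL, Saxe, JB: Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms **1**, 301-358 (1980)
18. Grünbaum, B: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257-1261 (1960)
19. Rivlin, TJ: Chebyshev Polynomials, 2nd edn. Wiley, New York (1990)
20. Luo, ZQ, Pang, JS: Error bounds for analytic systems and their applications. Math. Program. **67**, 1-28 (1994)
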